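# ON THE OPTIMAL RADIUS OF CONVERGENCE OF NEWTON-TYPE METHODS UNDER HÖLDER AND CENTER-HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest radius of convergence that can be guaranteed, uniformly over real Banach spaces, by any deterministic method using values of an operator and products and linear solves with its derivative. The derivative satisfies $p$-Hölder and center-Hölder conditions, with constants $L\ge L_0$, on a domain containing the uniqueness ball of the solution. We find the optimal radius exactly for $p=1$ and all $L,L_0$, and for every $p\in(0,1)$ when $L\ge11L_0$. For all parameters it equals $p\log(2/p)L_0^{-1/p}$ up to an absolute factor. In the exact cases, every smaller radius is attained by a continuation form of the two-step Newton method, which has order at least $1+2p$.

*Key words and phrases.* Newton-type method, Banach space, optimal radius of convergence, center-Hölder condition, continuation.

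## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be real Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet-differentiable. We ask how good a starting point must be for an iteration to find a solution $x^*$ of

$$F(x)=0\tag{1.1}$$

at which $F'(x^*)$ has a bounded inverse.

Two standard iterations are Newton's method (NM),

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\tag{1.2}$$

and the two-step Newton-type method (NTM),

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).\tag{1.3}$$

Write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Argyros and Hilout [2] compared the two methods under the following hypotheses, in which $p\in(0,1]$ and $c=L/L_0\ge1$:

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p\qquad(x,y\in\mathcal D),\tag{1.4}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|^p\qquad(x\in\mathcal D),\tag{1.5}$$

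$$U(x^*,r^*)\subseteq\mathcal D,\qquad r^*=\big((1+p)/L_0\big)^{1/p}.\tag{1.6}$$

The solution is then unique in $U(x^*,r^*)$. Let $\mathcal F(p,L_0,L)$ be the class of all such problems, in all pairs of spaces.

For $p=c=1$, Rheinboldt [10] and Traub and Woźniakowski [12] obtained the radius $2/(3L)$, which is sharp for (NM). Sharp radii for (NM) under majorant conditions are given by Wang [13] and Ferreira [6]. Combining the two constants, as proposed by Argyros [1], gives the radius

$$r_p=\Big(\frac{1+p}{(1+p)L_0+L}\Big)^{1/p}\tag{1.7}$$

for (NM); see [2]. In the examples of [2], the radius obtained for (NTM) is smaller than that for (NM).

These results concern particular formulas. They do not say whether a higher order must be paid for with a smaller ball, or how much of the dependence on $L$ is unavoidable. Bounds on the *order* of arbitrary methods without memory were recently proved by Colbrook [5] and Castro Marín [4]. We know of no published counterpart for the radius on $\mathcal F(p,L_0,L)$.

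By a *method* we mean any deterministic rule that is given the normed spaces, the constants and $x_0$. It produces a sequence of approximations by successively requesting quantities of the forms

$$F(x),\qquad F'(x)v,\qquad\Big(\sum_{i=1}^k a_iF'(z_i)\Big)^{-1}w.\tag{1.8}$$

All points, vectors, coefficients and approximations may depend arbitrarily on earlier answers, and memory is unlimited. A run fails if a requested quantity is undefined. This covers damping, line searches, and multipoint and continuation schemes built from (1.8).

Let $\rho^*(p,c)$ be the supremum of all $\rho$ for which some method converges to $x^*$ on every problem of $\mathcal F(p,L_0,cL_0)$ whenever $\|x_0-x^*\|\le\rho L_0^{-1/p}$. By scaling, it does not depend on $L_0$. We prove that

$$\rho^*(1,c)=\left(1+\frac{3c-1}{2(1+c)(1+\sqrt{1+c})}\right)^{-1}\qquad(1\le c\le c^*),\tag{1.9}$$

where

$$c^*=\frac{4}{(2\cos(\pi/9)-1)^2}-1=4.1725\ldots,$$

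and that $\rho^*(1,c)=\rho^*(1,c^*)=0.7462\ldots$ for every $c\ge c^*$. Thus the optimal radius stops depending on $L$ at a finite ratio $L/L_0$. For $p<1$ we find $\rho^*(p,c)$ exactly when $c\ge11$, and up to an absolute factor for every $c$.

One scheme gives all our convergence results. Put

$$H_t(x)=tF(x)+(1-t)F'(x_0)(x-x_0),\qquad t_n=\min\{1,(n+1)/N\},$$

where $N$ is a positive integer. The continuation Newton-type method (CNTM) is

$$y_n=x_n-H_{t_n}'(x_n)^{-1}H_{t_n}(x_n),\qquad x_{n+1}=y_n-H_{t_n}'(x_n)^{-1}H_{t_n}(y_n).\tag{1.10}$$

Each step uses one new derivative, two values of $F$ and two solves with the same operator. For $n\ge N-1$ it is a step of (NTM).

The map $H_t$ is the known affine homotopy [14]. Following a path by Newton steps is classical [3], and so is the majorant principle [7]. The new ingredient in the analysis is a majorant centered at the moving point $(1-t)x_0+tx^*$. For optimality we construct planar operators that are affine on a line missing $x^*$. We then hide the solution in an unexplored coordinate, a device familiar from oracle complexity [9]. The value $\rho^*(1,1)=2(\sqrt2-1)$ also occurs in norm estimates for symmetrized products [8], [11], which suggested our example for $c=1$.

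Section 2 analyzes (CNTM), Section 3 proves optimality, and Section 4 compares the radii.

## 2. LOCAL CONVERGENCE ANALYSIS OF (CNTM)

We begin with the constants. Put $\Omega(s)=s^{1+p}/(1+p)$. Let $\lambda_p>1$ be the root of

$$\frac{(\lambda-1)(\lambda^p-1)}2+\frac{p\,\lambda^{1+p}}{(1+p)(1+\lambda^p)}=1.\tag{2.1}$$

The left side increases from a value below $1$ to infinity as $\lambda$ increases from $1$, so the root exists and is unique. The left side also increases with $p$, so $\lambda_p\ge\lambda_1$. For $p=1$ the equation is $\lambda^3-3\lambda-1=0$, whence $\lambda_1=2\cos(\pi/9)>1.8$.

Fix

$$\lambda=\begin{cases}\lambda_p,&p<1,\\ \max\{\lambda_1,\;1+2/\sqrt{1+c}\},&p=1,\end{cases}$$

and define $\tau$, $m$ and $\varrho=\varrho(p,c)$ by

$$\tau=\frac{(\lambda-1)(\lambda^p-1)}2,\qquad m=\frac{\lambda^p+1}{\lambda^p-1},\qquad \varrho^{-p}=\lambda^p\Big(1-\frac{p\lambda}{(1+p)m}\Big).\tag{2.2}$$

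Then $0<\tau\le1$ and $\lambda=1+\tau(m-1)\le m$. Since $(\lambda^p-1)^2\le2\tau\le2$, we have $m\ge1+\sqrt2$, that is,

$$(1+1/m)^2\le2.\tag{2.3}$$

With $\sigma=\lambda\varrho$ and $R=m\varrho$, the definitions give

$$\sigma=(1-\tau)\varrho+\tau R,\qquad \varrho^p(R+\varrho)=\sigma^p(R-\varrho),\qquad \Omega(\sigma)+(R-\sigma)\sigma^p=R.\tag{2.4}$$

We can also write

$$\varrho^{-p}=1+(\lambda^p-1)\Big(1-\frac{p\lambda^{1+p}}{(1+p)(1+\lambda^p)}\Big).$$

Since $\lambda\ge\lambda_p$, comparison with (2.1) shows that

$$\kappa:=\tau\sigma^p+(1-\tau)\varrho^p\ge1,\quad\text{with equality if }\lambda=\lambda_p.\tag{2.5}$$

If $\lambda=\lambda_p$, it follows that $\varrho$ equals

$$\varrho_p:=\Big(1+\tfrac12(\lambda_p-1)(\lambda_p^p-1)^2\Big)^{-1/p}.\tag{2.6}$$

If $p=1$ and $c\le c^*$, then $\tau=2/(1+c)$, $m=1+\sqrt{1+c}$, and $\varrho$ is the right side of (1.9). In all cases $\varrho<1$.

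For $r>0$, $t\in[0,1]$ and $s\ge0$, define

$$h_t(s)=t\int_0^s\big((1-t)r+\xi\big)^pd\xi+(1-t)r^ps+t\,r^{1+p}\int_0^{1-t}\min\{1+\theta^p,\;c(1-\theta)^p\}\,d\theta.\tag{2.7}$$

This is a nonnegative, increasing, convex function of $s$.

**Lemma 2.1.** *Let $0<r<\varrho$. There is $\delta\in(0,1)$ such that, for every $t\in[0,1]$, some $s_t>0$ satisfies*

$$h_t(s_t)\le s_t-\delta,\qquad(1-t)r+s_t<(1+p)^{1/p}.\tag{2.8}$$

*Proof.* First take $r=\varrho$. We show that for each $t\in(0,1)$ there is $s>0$ with

$$h_t(s)\le s,\qquad(1-t)r+s\le(1+p)^{1/p}.\tag{2.9}$$

Using the first entry of the minimum in (2.7) gives

$$h_t(s)\le\hat h_t(s):=t\,\Omega\big((1-t)r+s\big)+(1-t)r^p(s+tr).$$

Take $s=\sigma-(1-t)r>0$ and put $\Delta(t)=\hat h_t(s)-s$. This is a quadratic polynomial in $t$ with leading coefficient $-2r^{1+p}$. By (2.4),

$$\Omega(\sigma)+(1-\tau)r^p(R+r)=R.\tag{2.10}$$

At $t=\tau$ we have $s=\tau R$. Hence $\Delta(\tau)=0$ and

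$$\Delta'(\tau)=R-r-r^p(R+r)+2(1-\tau)r^{1+p}=(R-r)(1-\kappa).$$

Therefore

$$\Delta(t)=(R-r)(1-\kappa)(t-\tau)-2r^{1+p}(t-\tau)^2.$$

By (2.5), $\Delta(t)\le0$ for $t\ge\tau$, and for all $t$ if $\lambda=\lambda_p$. In particular $\Omega(\sigma)-\sigma=\Delta(1)\le0$, so $\sigma\le(1+p)^{1/p}$. This proves (2.9) except when $p=1$, $c<c^*$ and $t<\tau$.

In that case,

$$\min\{1+\theta,\;c(1-\theta)\}=1+\theta-(1+c)(\theta-1+\tau)_+,$$

and so

$$h_t(s)=\hat h_t(s)-\tfrac12t(1+c)r^2(\tau-t)^2.$$

Now take $s=tR$. Then $(1-t)r+s=\sigma-(\tau-t)(R-r)\le\sigma$. Expanding the square and using (2.4) and (2.10), we get

$$\hat h_t(tR)=tR+\tfrac12t(R-r)^2(\tau-t)^2.$$

Since $(R-r)^2=(1+c)r^2$, it follows that $h_t(tR)=tR$. Thus (2.9) holds in this case too.

Now let $r<\varrho$. For $t\in(0,1)$, keep the same $s$. Both left sides of (2.9) are strictly increasing in $r$, so both inequalities become strict. For $t=0$ and $t=1$ they hold strictly with $s=1$. For fixed $s$, strict inequalities persist on a neighborhood of $t$. Compactness of $[0,1]$ now gives (2.8). ∎

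The iterates (1.10) are unaffected by replacing $F$ with $F'(x^*)^{-1}F$ or by rescaling the norm. After a translation, we may therefore assume in the proofs of this section that

$$x^*=0,\qquad F'(0)=I,\qquad L_0=1,\qquad L=c.\tag{2.11}$$

Then $r^*=(1+p)^{1/p}<3$.

**Lemma 2.2.** *Assume (1.4)–(1.6) and (2.11). Let $t\in[0,1]$, $\|x_0\|\le r$, $\|z\|\le s$ and $(1-t)r+s<r^*$. Then $x=(1-t)x_0+z$ belongs to $\mathcal D$, and*

$$\|z-H_t(x)\|\le h_t(s),\qquad\|I-H_t'(x)\|\le h_t'(s).$$

*Proof.* Clearly $\|x\|<r^*$. Put $f(x)=x-F(x)$. Then

$$z-H_t(x)=tf(x)+(1-t)f'(x_0)(z-tx_0).$$

Integrate $f'$ from $0$ to $(1-t)x_0$ and then on to $x$. This gives

$$\begin{aligned}z-H_t(x)={}&t\int_0^1f'\big((1-t)x_0+\theta z\big)z\,d\theta+(1-t)f'(x_0)z\\&+t\int_0^{1-t}\big(f'(\theta x_0)-f'(x_0)\big)x_0\,d\theta.\end{aligned}$$

Estimate the first two terms by (1.5), and the last by the better of (1.4) and (1.5). The resulting bounds are the three terms of (2.7). Finally,

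$$\|I-H_t'(x)\|=\|tf'(x)+(1-t)f'(x_0)\|\le t\big((1-t)r+s\big)^p+(1-t)r^p=h_t'(s).\qquad∎$$

We now state the convergence theorem.

**Theorem 2.3.** *Let $p\in(0,1]$, $c\ge1$ and $0<r<\varrho(p,c)$. There are $N_0$ and $C$, depending only on $p,c,r$, with the following property. Suppose that (1.4)–(1.6) hold with $L=cL_0$, that $\|x_0-x^*\|\le rL_0^{-1/p}$, and that $N\ge N_0$. Then (CNTM) is well defined, stays in $U(x^*,r^*)$ and converges to $x^*$. Moreover,*

$$\|x_{n+1}-x^*\|\le CL_0^2\|x_n-x^*\|^{1+2p}\qquad(n\ge N-1).\tag{2.12}$$

*Proof.* Assume (2.11), and take $\delta$ and $s_t$ from Lemma 2.1. Put

$$B_t=\overline U\big((1-t)x_0,s_t\big)\subset U(0,r^*).$$

*Existence of the path.* Let $q_t\in[0,s_t)$ be the smallest root of $h_t(s)=s$. Monotonicity gives $q_t\le h_t(s_t)\le s_t-\delta$. Convexity gives

$$h_t'(q_t)\le\frac{h_t(s_t)-h_t(q_t)}{s_t-q_t}\le1-\frac\delta3.\tag{2.13}$$

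By Lemma 2.2, the map $z\mapsto z-H_t((1-t)x_0+z)$ is a contraction of $\overline U(0,q_t)$ into itself. Hence $H_t$ has a zero $x(t)$ within distance $q_t$ of $(1-t)x_0$, and

$$\overline U(x(t),\delta)\subseteq B_t,\qquad\|H_t'(x(t))^{-1}\|\le M:=3/\delta.\tag{2.14}$$

For $x\in B_t$, integrate along the segment from $x(t)$ to $x$ to obtain

$$\|H_t(x)-(x-x(t))\|\le\|x-x(t)\|\int_0^1h_t'\big(q_t+\theta(s_t-q_t)\big)\,d\theta.$$

The integral is the quotient in (2.13). Consequently,

$$\|x-x(t)\|\le M\|H_t(x)\|\qquad(x\in B_t).\tag{2.15}$$

In particular, $x(0)=x_0$ and $x(1)=0$.

*Continuity of the path.* Choose $\gamma>0$ so that

$$|h_t(s)-h_{t'}(s)|+|t-t'|\le\delta\qquad\text{for }|t-t'|\le\gamma,\ 0\le s\le3.$$

For $0<|t-t'|\le\gamma$ we have $h_{t'}(s_t)\le s_t-|t-t'|<s_t$. Hence $q_{t'}<s_t$, and monotonicity gives $q_{t'}\le s_t-|t-t'|$. Since $\|x_0\|<1$, it follows that $x(t')\in B_t$.

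On $U(0,r^*)$ we have $\|F(x)\|\le6$ and $\|F'(x_0)(x-x_0)\|\le8$. Thus $\|H_t(x(t'))\|\le14|t-t'|$, and (2.15) yields

$$\|x(t')-x(t)\|\le14M|t-t'|\qquad(|t-t'|\le\gamma).\tag{2.16}$$

*Following the path.* Choose $\varepsilon\in(0,\delta]$ with $Mc\varepsilon^p\le1/4$. Suppose that $e=\|x_n-x(t_n)\|\le\varepsilon$. The derivative $H_t'$ has Hölder constant at most $c$, so (2.14) and the Banach lemma give $\|H_{t_n}'(x_n)^{-1}\|\le4M/3$. Taylor's formula now gives

$$\|y_n-x(t_n)\|\le\tfrac43Mc\,e^{1+p}\le e/3$$

and

$$\|x_{n+1}-x(t_n)\|\le\tfrac43Mc\big(\tfrac43e\big)^p\|y_n-x(t_n)\|\le3M^2c^2e^{1+2p}\le e/2.\tag{2.17}$$

Both new points lie in $B_{t_n}$.

Take $N_0\ge\max\{1/\gamma,\,28M/\varepsilon\}$ and set $t_{-1}=0$. By (2.16), $\|x(t_n)-x(t_{n-1})\|\le\varepsilon/2$. Since $x_0=x(0)$, induction with (2.17) shows that $\|x_n-x(t_n)\|\le\varepsilon$ for every $n$. For $n\ge N-1$ we have $x(t_n)=0$, so (2.17) proves convergence and (2.12). ∎

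**Remark 2.4.** Formula (1.10) contains neither the norm nor $p,L_0,L$. The hypotheses affect only how large $N$ must be. The bound $N_0$ is independent of the space and its dimension, but our estimate for it is not uniform as $r\uparrow\varrho$.

## 3. OPTIMALITY OF THE RADIUS

Let $E=\mathbb R^2$ with the norm $\|(\alpha,\beta)\|=|\alpha|+|\beta|$. For a scalar function $f$ on $E$, we have $\|f'\|=\max\{|f_\alpha|,|f_\beta|\}$. The next lemma turns one function of two variables into an obstruction for every method.

**Lemma 3.1.** *Let $0<r<R$, $\bar x=(r,0)$ and $\bar u=(0,R)$, and let $V$ be the line through $\bar x$ and $\bar u$. Let $\mathcal D_0\subseteq E$ be an open convex set containing $U(0,3)$, $\bar x$ and $\bar u$. Suppose that $L\ge L_0\ge1$ and that a differentiable $f:\mathcal D_0\to\mathbb R$ satisfies:*

*(a) $f(0)=0$, $\|f'(x)\|\le L_0\|x\|^p$ and $\|f'(x)-f'(y)\|\le L\|x-y\|^p$;*

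*(b) $f$ is affine on $V\cap\mathcal D_0$, $f(\bar u)=R$ and $f_\beta(\bar x)\ne1$.*

*Then every method fails to converge to $x^*$ on some problem in $\mathcal F(p,L_0,L)$ with $\|x_0-x^*\|=r$. If $\mathcal D_0=E$, this problem has $\mathcal D=\mathcal X$.*

*Proof.* Put

$$v=\frac{\bar u-\bar x}{R+r},\qquad d=(\tfrac12,\tfrac12),\qquad\mathbf e=(0,1),\qquad\eta=\frac{R-r}{R+r}.$$

Then $\|\xi v+\zeta d\|=\max\{|\xi|,|\eta\xi+\zeta|\}$.

Let $\Gamma$ be an uncountable set, and let $\mathbf 1_j$ denote the unit vectors of $c_0(\Gamma)$. Give $\mathcal X=\mathcal Y=\mathbb R\times c_0(\Gamma)$ the complete norm

$$\|(\xi,z)\|=\max\Big\{|\xi|,\ \sup_{i\in\Gamma}|\eta\xi+z_i|\Big\}.$$

For $j\in\Gamma$, define

$$\Pi_j(\xi,z)=\xi v+z_jd,\qquad\iota_j(\xi v+\zeta d)=(\xi,\zeta\mathbf 1_j).$$

Then $\|\Pi_j\|\le1$, the map $\iota_j:E\to\mathcal X$ is an isometry, and $\Pi_j\iota_j=I$.

Take $x_0=0$ and $x_j^*=-\iota_j\bar x$, so that $\|x_0-x_j^*\|=r$. On $\mathcal D_j=\{x:\bar x+\Pi_jx\in\mathcal D_0\}$, define

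$$G_j(x)=x-x_j^*-f(\bar x+\Pi_jx)\,\iota_j\mathbf e.$$

We have $\bar x+\Pi_jx=\Pi_j(x-x_j^*)$. Therefore $G_j(x_j^*)=0$, $G_j'(x_j^*)=I$ and $U(x_j^*,3)\subseteq\mathcal D_j$, and (a) gives (1.4) and (1.5). The operator $G_j'(0)$ is a rank-one perturbation of $I$, and it is invertible because $f_\beta(\bar x)\neq1$. Hence $F_j=G_j'(0)^{-1}G_j$ belongs to $\mathcal F(p,L_0,L)$.

Let $\mathcal X_j=\{(\xi,z):z_j=0\}$ and $w=(R+r,0)\in\mathcal X$. For $x\in\mathcal X_j$ we have $\bar x+\Pi_jx\in V$. Thus $G_j$ is affine on $\mathcal X_j\cap\mathcal D_j$. This set contains $0$ and $w$, and $G_j(w)=\iota_j(\bar u-R\mathbf e)=0$. It follows that

$$F_j(x)=x-w,\qquad F_j'(x)y=y\qquad(x\in\mathcal X_j\cap\mathcal D_j,\ y\in\mathcal X_j).\tag{3.1}$$

Run the given method on the operator $x\mapsto x-w$, starting from $0$. Its requests and approximations involve countably many elements of $\mathcal X$, and each element of $c_0(\Gamma)$ has countable support. So there is a $j$ for which all these elements lie in $\mathcal X_j$.

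By (3.1) and induction, the run on $F_j$ either fails or is identical to this run. For the third request in (1.8), note that $\sum a_iF_j'(z_i)$ acts on $\mathcal X_j$ as multiplication by $\sum a_i$. If the operator is invertible, this scalar is nonzero, and the two answers agree.

Finally, $\operatorname{dist}(x_j^*,\mathcal X_j)\ge\operatorname{dist}(0,V)=r$. The approximations therefore do not converge to $x_j^*$. ∎

We next construct the extremal function.

**Lemma 3.2.** *Let $r=\varrho(p,c)$ and $R=mr$, as in Section 2. There is a function $f$ on $E$ satisfying (a) and (b) with $L_0=1$, and with $L=c$ if $p=1$ and $L=11$ if $p<1$.*

*Proof.* Write $\nu=|\alpha|+|\beta|$. The function

$$\Phi(\alpha,\beta)=\operatorname{sgn}(\alpha\beta)\big(\Omega(\nu)-\Omega(|\alpha|)-\Omega(|\beta|)\big)$$

is continuously differentiable, with

$$\Phi_\alpha=\operatorname{sgn}(\beta)(\nu^p-|\alpha|^p),\qquad\Phi_\beta=\operatorname{sgn}(\alpha)(\nu^p-|\beta|^p).\tag{3.2}$$

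The line $V$ is $\beta=m(r-\alpha)$. It contains the point $(a,b)=((1-\tau)r,\tau R)$, which has norm $\sigma$. Put $k_\pm=1\pm1/m$. Define

$$f(\alpha,\beta)=\Phi(\alpha,\beta)+P(\alpha)+S(\beta),$$

where $P(0)=S(0)=0$ and

$$P'(\alpha)=\begin{cases}|\alpha|^p,&\alpha\le a,\\ \alpha^p-(m-1)\big[\sigma^p-(R-(m-1)\alpha)^p\big],&a\le\alpha\le r,\\ -\alpha^p,&\alpha\ge r,\end{cases}$$

$$S'(\beta)=\begin{cases}|\beta|^p-k_+\big[(r+k_+|\beta|)^p-r^p\big],&\beta\le0,\\ \beta^p,&0\le\beta\le b,\\ \beta^p-k_-\big[(\sigma+k_-(\beta-b))^p-\sigma^p\big],&b\le\beta\le R,\\ k_+(R+k_+(\beta-R))^p+k_-\sigma^p-\beta^p,&\beta\ge R.\end{cases}$$

By (2.4), $(m-1)\sigma^p=(m+1)r^p$, and both $P'$ and $S'$ are continuous.

*Condition (b).* At points of $V$, substitution gives the following values.

| Part of $V$ | $f_\alpha$ | $mf_\beta$ |
|---|---|---|
| $\beta\le0$ | $-\nu^p$ | $(m+1)r^p-\nu^p$ |
| $0\le\beta\le b$ | $m\nu^p-(m-1)\sigma^p$ | $m\nu^p$ |
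| $\beta\ge b$ | $\nu^p$ | $\nu^p+(m-1)\sigma^p$ |

Thus the derivative of $f$ along $(-1,m)$ is the constant $(m-1)\sigma^p$ on $V$, so $f$ is affine there. Since $f(a,b)=\Omega(\sigma)$ and $a(m-1)=R-\sigma$, (2.4) gives $f(\bar u)=R$. Also $f_\beta(\bar x)=r^p<1$.

*The center condition.* By (3.2), it suffices to show that $|P'(\alpha)|\le|\alpha|^p$ and $|S'(\beta)|\le|\beta|^p$.

On $[a,r]$, the function $W(\alpha)=\alpha^p-P'(\alpha)$ is increasing and convex, with $W(a)=0$ and $W(r)=2r^p$. Since $2\alpha^p$ is concave, $0\le W(\alpha)\le2\alpha^p$. This proves the bound for $P'$.

In the first and third formulas for $S'$, the subtracted term lies between $0$ and $2|\beta|^p$, by subadditivity of $s^p$ and (2.3). For $\beta\ge R$ we have $S'(\beta)\ge0$, and concavity gives

$$(R+k_+(\beta-R))^p\le R^p+k_+(\beta^p-R^p).$$

Hence, in that range,

$$S'(\beta)\le(k_++k_-)R^p+2(\beta^p-R^p)-\beta^p=\beta^p.$$

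*The Lipschitz condition, $p=1$.* Here $\Phi=\alpha\beta$. The slopes of $S'$ lie in $[0,1]$ by (2.3). The slopes of $P'$ are $\pm1$ and $1-(m-1)^2=-\min\{c,c^*\}$. Thus $f'$ has Lipschitz constant at most $c$.

*The Hölder condition, $p<1$.* Now $\lambda=\lambda_p>1.8$, and (2.1) gives

$$\frac\tau{1-\tau}=(1+p)\Big(1-\frac1\lambda\Big)\frac{\lambda^p-\lambda^{-p}}{2p}\ge(1+p)\Big(1-\frac1\lambda\Big)\log\lambda\ge\frac{1+p}4.$$

By Bernoulli's inequality, $\tau^{-p}\le1+4p/(1+p)\le3$.

An increment of $W$ over a length $h\le\tau r$ is at most

$$(m-1)\big[(r+(m-1)h)^p-r^p\big].$$

The ratio of this expression to $h^p$ increases with $h$ and equals $2\tau^{-p}$ at $h=\tau r$. So $W$ has Hölder constant at most $6$.

The Hölder constant of a difference of two functions that are monotone in the same direction is at most the larger of their constants. Adding over the pieces, $P'$ has constant at most $1+6+1=8$, and $S'$ has constant at most $2+1+1+2=6$. Each function in (3.2) has constant at most $1$ in one variable and at most $2$ in the other. Therefore $f'$ has constant at most $11$. ∎

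Our main result follows.

**Theorem 3.3.** *For the methods (1.8) and the hypotheses (1.4)–(1.6), the optimal radius has the following properties.*

*(i) $\rho^*(1,c)$ is given by (1.9) for $1\le c\le c^*$, and equals $\varrho_1$ for $c\ge c^*$.*

*(ii) For $0<p<1$, $\rho^*(p,c)\ge\varrho_p$ for every $c\ge1$, with equality for $c\ge11$. Here $\varrho_p$ is given by (2.1) and (2.6).*

*(iii) There is an absolute constant $C$ such that, for all $p\in(0,1]$ and $c\ge1$,*

$$C^{-1}p\log(2/p)\le\rho^*(p,c)\le Cp\log(2/p).$$

*In the exact cases of (i) and (ii), no method converges from every point at the critical distance, even for operators defined on the whole space.*

*Proof.* Theorem 2.3 gives $\rho^*(p,c)\ge\varrho(p,c)$. Lemmas 3.1 and 3.2 give the reverse inequality when $p=1$ or $c\ge11$, and they give the last assertion. It remains to prove (iii). Below, $C$ denotes absolute constants.

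For $\lambda=\lambda_p$ we have $\tau<1$, so (2.5) gives $\varrho_p\ge1/\lambda_p$. Also $(\lambda_p-1)\,p\log\lambda_p\le2\tau<2$, whence $\lambda_p\log\lambda_p\le5/p$. Thus $\lambda_p\le C/(p\log(2/p))$. Together with (i) and (ii), this proves the lower bound.

For the upper bound it suffices to take $c=1$, since the class grows with $c$. Lemmas 3.1 and 3.2, used with $L_0=L=11$, give $\rho^*(p,1)\le11^{1/p}$. This settles the range $p\ge p_0$ for any fixed $p_0>0$.

For small $p$, set

$$R=1,\qquad r=Kp\log(1/p),\qquad\mathcal D_0=\{|\beta|<3\}.$$

The constant $K\ge1$ is fixed below, and $p\le1/e$ is taken so small that $r\le1/4$. Note that $r\ge p$. Let $|x|$ denote the Euclidean norm and put $T(x)=\beta|x|^p$. Then

$$T_\alpha=p\alpha\beta|x|^{p-2},\qquad T_\beta=|x|^p+p\beta^2|x|^{p-2}.$$

For a fixed smooth function $g$ on the unit circle, $|x|^pg(x/|x|)$ has a $p$-Hölder constant bounded independently of $p$. So $T_\alpha$ and $T_\beta$ have constants at most $Cp$ and $1+Cp$, respectively.

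For $\alpha\in[-2r,4r]$, let $y(\alpha)=(\alpha,1-\alpha/r)\in V$ and define

$$Q'(\alpha)=\frac{T_\beta(y(\alpha))-1-p}{r}-T_\alpha(y(\alpha)),\qquad Q(0)=0.$$

Extend $Q'$ continuously by constants outside this interval. Since $Q'(0)=0$, the function $f=T+Q$ vanishes at $0$ together with its derivative. On $V\cap\mathcal D_0$, the quantity $f_\beta/r-f_\alpha$ is constant. Moreover, $f(\bar u)=1$ and $f_\beta(\bar x)=r^p<1$. Thus (b) holds.

We have $r/2\le|y(\alpha)|\le4$ and $|y'(\alpha)|\le2/r$. At these points $|T_\beta-1|\le Cp\log(1/p)$, and the second derivatives of $T$ are bounded by $C/r$. Hence

$$|Q'|\le C/K+Cp,\qquad\operatorname{Lip}(Q')\le Cr^{-3}\le Cp^{-3}.$$

Use the first bound for increments of length at least $p^4$, and the second for shorter increments. Since $p^{-4p}$ is bounded, $Q'$ has Hölder constant at most $C/K+Cp$. Choose $K$ large, and then $p_0$ small, so that this is at most $1$ for $p\le p_0$.

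Condition (a) then holds with $L_0=L=1+Cp$. Lemma 3.1 gives

$$\rho^*(p,1)\le(1+Cp)^{1/p}r\le e^CKp\log(1/p).\qquad∎$$

**Remark 3.4.** For the usual schemes the obstruction already occurs in the plane. Take $f$ from Lemma 3.2, and put $F(x)=x-f(x)\mathbf e$ and $x_0=\bar x$. On $V$ we have

$$F(x)=F'(\bar x)(x-\bar u),\qquad F'(x)v=F'(\bar x)v.$$

Any scheme that forms its increments from values of $F$, using linear combinations and the products and solves in (1.8), therefore stays on $V$, whatever its scalar coefficients. The nonseparable space is used only to exclude arbitrary trial points. If $F$ is restricted to $U(0,r^*)$, then $0$ is its only zero.

When $p=c=1$, the same constant is a barrier for a different family of procedures. These may use all information about $F$, but not the norm in which (1.4) is measured.

**Proposition 3.5.** *Define $F:\mathbb R^3\to\mathbb R^3$ by*

$$F(g,z_1,z_2)=\big(1+g-2z_1-2z_2,\ z_1(g-z_1),\ z_2(g-z_2)\big).$$

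*Let $x_1^*=(1,1,0)$, $x_2^*=(1,0,1)$ and $x_0=(3-2\sqrt2,0,0)$. For every $L>1$ there are two norms such that, for $i=1,2$, condition (1.4) holds on $\mathbb R^3$ at the zero $x_i^*$ in the $i$-th norm with $p=1$, and*

$$\|x_0-x_i^*\|_{(i)}=2(\sqrt2-1).$$

*Consequently, no procedure whose approximations depend only on $F$, $x_0$ and $L$ has a radius larger than $2(\sqrt2-1)/L$ in every norm on $\mathbb R^3$.*

*Proof.* Put $s=z_1+z_2$, $k=(1+\sqrt2)g-2\sqrt2\,s$ and $n(x)=\max\{|g|,|k|\}$. For large $M$, define

$$\|x\|_{(1)}=n(x)+M|z_2|,\qquad\|x\|_{(2)}=n(x)+M|z_1|.$$

The stated distances follow by substitution. By symmetry, it is enough to check (1.4) for $i=1$.

We have $F'(x_1^*)x=(g-2s,\ g-z_1,\ z_2)$. Solving this system gives

$$\|F'(x_1^*)^{-1}(0,w_1,w_2)\|_{(1)}=2|w_1-w_2|+M|w_2|.$$

The second derivative is constant: $F''[x,\tilde x]=(0,w_1,w_2)$, where $w_i=g\tilde z_i+\tilde gz_i-2z_i\tilde z_i$. Furthermore,

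$$2|g\tilde s+\tilde gs-2s\tilde s|=\tfrac12\big|g(\tilde g+\tilde k)+k(\tilde g-\tilde k)\big|\le n(x)n(\tilde x).$$

Let $x,\tilde x$ be unit vectors, and write $n=n(x)$ and $\tilde n=n(\tilde x)$. Then $g,s,\tilde g,\tilde s$ are bounded and $|z_2|,|\tilde z_2|\le1/M$. It follows that

$$2|w_1-w_2|+M|w_2|\le n\tilde n+n(1-\tilde n)+\tilde n(1-n)+O(1/M)\le1+O(1/M).$$

This proves (1.4) for large $M$. A procedure of the stated kind produces the same sequence in both norms, and that sequence cannot converge to both zeros. Since $L>1$ is arbitrary, the last assertion follows. ∎

## 4. APPLICATIONS

**Example 4.1.** Consider the operator

$$F(h)(x)=h(x)-5\int_0^1x\,\theta\,h(\theta)^3\,d\theta$$

on the open unit ball of $\mathcal C[0,1]$, treated in [2, Example 3.3]. Here $x^*=0$, $p=1$, $L=15$ and $L_0=7.5$, and (1.6) holds because $r^*=4/15$. The radii given in [2] are $0.0452\ldots$ for (NTM) and $0.0666\ldots$ for (NM). By Theorem 2.3, (CNTM) with sufficiently large $N$ converges at least cubically whenever

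$$\|x_0\|<\frac{\varrho(1,2)}{7.5}=0.1021\ldots.$$

**Example 4.2.** For small $p$, the gap between (NM) and the optimum is exponential in $1/p$. Let $r=((1+p)/(2+p))^{1/p}$, and define $F:\mathbb R\to\mathbb R$ by

$$F(0)=0,\qquad F'(x)=1-r^p+(r-|x|)_+^p.$$

Then (1.4) and (1.5) hold with $L=L_0=1$. The function $F$ is odd and $F(r)=2rF'(r)$, so (NM) cycles between $r$ and $-r$. Thus (NM) can fail at a distance $r\le(2/3)^{1/p}$. In contrast, (CNTM) reaches a radius of order $p\log(2/p)$ on the whole class.

**Example 4.3.** The table lists radii in units of $L_0^{-1/p}$, rounded to three decimals. The (NTM) entries are computed from formula (2.5) and the tables of [2], where available.

Comparison table

| $p$ | $c$ | (NTM), [2] | (NM), (1.7) | (CNTM), $\varrho(p,c)$ | Proved optimal |
|---|---|---|---|---|---|
| 1 | 1 | .479 | .667 | .828 | yes |
| 1 | 2 | .339 | .500 | .766 | yes |
| 1 | 3 | – | .400 | .750 | yes |
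| 1 | 10 | – | .167 | .746 | yes |
| 1/2 | 2 | .103 | .184 | .606 | no |
| 1/2 | 11 | – | .014 | .606 | yes |

## CONCLUSION

Under (1.4)–(1.6), and for methods based on (1.8), we have found the optimal radius of convergence over real Banach spaces for $p=1$ and every $L/L_0$, and for $p<1$ with $L/L_0\ge11$. In these cases the order $1+2p$ costs nothing in radius, since finitely many continuation steps followed by (NTM) attain every radius below the optimum. For all parameters, $L$ affects the optimal radius by at most an absolute factor.

The exact value for $p<1$ and $L/L_0<11$ is not determined here. Our optimality results also do not cover procedures that both inspect the whole operator $F'(x)$ and exploit the norm, or procedures designed for one particular space.

## REFERENCES

1. Argyros, I.K.: A unifying local–semilocal convergence analysis and applications for two-point Newton-like methods in Banach space. *J. Math. Anal. Appl.* **298** (2004), 374–397.
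2. Argyros, I.K. & Hilout, S.: On the radius of convergence of some Newton-type methods in Banach spaces. *J. Korean Soc. Math. Educ. Ser. B Pure Appl. Math.* **18** (2011).
3. Avila, J.H.: The feasibility of continuation methods for nonlinear equations. *SIAM J. Numer. Anal.* **11** (1974), 102–122.
4. Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026).
5. Colbrook, M.J.: Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026).
6. Ferreira, O.P.: Local convergence of Newton's method under majorant condition. arXiv:1002.4534 (2010).
7. Kantorovich, L.V. & Akilov, G.P.: *Functional Analysis*. Pergamon Press, Oxford, 1982.
8. Magajna, B. & Turnšek, A.: On the norm of symmetrised two-sided multiplications. *Bull. Austral. Math. Soc.* **67** (2003), 27–38.
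9. Nemirovsky, A.S. & Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
10. Rheinboldt, W.C.: An adaptive continuation process for solving systems of nonlinear equations. *Banach Center Publ.* **3** (1977), 129–142.
11. Stachó, L.L. & Zalar, B.: On the norm of Jordan elementary operators in standard operator algebras. *Publ. Math. Debrecen* **49** (1996), 127–134.
12. Traub, J.F. & Woźniakowski, H.: Convergence and complexity of Newton iteration for operator equations. *J. Assoc. Comput. Mach.* **26** (1979), 250–258.
13. Wang, X.: Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* **20** (2000), 123–134.
14. Wayburn, T.L. & Seader, J.D.: Homotopy continuation methods for computer-aided process design. *Comput. Chem. Eng.* **11** (1987), 7–25.
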